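\documentclass[conference,12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uc}{\underline{c}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}

\begin{document}

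\title{Queue Count, Backlog and Throughput\\ in Cooperative Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoding-based queue-architecture of Jose and Vishwanath for two-hop cooperative networks uses a number of virtual queues that is exponential in the number $N$ of relays. This paper asks what throughput is possible with only $q$ first-in-first-out queues and a mean backlog of $B$ packets, when the controller sees the current fading but remembers past fading only through its own actions. For every finite-state i.i.d.\ block-fading law and every forwarding scheme, we characterize the throughput region up to a rate loss of order $\delta$ and a factor in $q$ and $B$ that is polynomial in $1/\delta$ and the network size. Suppose further that the gains are i.i.d.\ across relays and that the received signal-to-noise ratios depend continuously on their empirical distribution, as in normalized amplify-and-forward. For $q=2^{N\alpha}$, $B=2^{N\beta}$ and vanishing packet error rate, we then obtain the exact limiting region in single-letter form. It is governed by the same constraints as lossy source coding with a prescribed output law: the backlog acts as the coding rate, and the surplus of queues acts as common randomness. For amplify-and-forward with one destination and nonnegative gains, we also find the exact zero-error throughput, which can be strictly smaller. If these gains are equiprobable, the exponential size of the encoding-based architecture cannot be improved without losing throughput.
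\end{abstract}

\section{Introduction}

A relay that amplifies or quantizes stores a noisy waveform instead of a message. Whether that waveform can later be decoded depends on the fading in which it was received and on the fading in which it is forwarded. Buffers therefore give a cooperative network the freedom to choose which first-hop state is paired with which second-hop state.

Jose and Vishwanath \cite{JV} organize this choice with one virtual queue for each encoding scheme and each first-hop state. With $N$ relays, a set $\cM$ of schemes and a set $\cF$ of link gains, this takes $|\cM||\cF|^N$ queues. The count does not involve the second-hop states, which makes it attractive when there are many destinations. It is still exponential in the number of relays. It is natural to ask whether this is necessary, and what is lost if the relays keep fewer queues or fewer packets. Three features shape the answer.
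\begin{itemize}
\item Once a packet has joined a queue, the choice of that queue is the controller's only record of its first-hop state. Few queues mean a coarse record.
\item The relays can forward only a packet that is at the head of a queue. Few queues, or a small backlog, mean few candidates for the current second-hop state.
\item The candidates are supplied by the channel and are used up by transmission. The algorithm must keep the buffer from filling with packets that are hard to deliver.
\end{itemize}

Section \ref{sec:back} reviews earlier work, and Section \ref{sec:results} describes our results. Section \ref{sec:model} gives the model. Section \ref{sec:rates} proves an outer bound for limited queues and backlog, and Section \ref{sec:alg} gives an architecture and an algorithm that nearly meet it. Section \ref{sec:many} evaluates the region for many relays. Section \ref{sec:concl} concludes.

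\section{Background: Pairing of Fading States}
\label{sec:back}

Back-pressure scheduling \cite{TE,GNT} was extended to decode-and-forward cooperation by Yeh and Berry \cite{YB}. For amplify-and-forward, Jose, Ying and Vishwanath \cite{JYV} kept a virtual queue for every state of the whole network, and \cite{JV} reduced this to the count above. These works show that a given number of queues is sufficient. They do not address how many are necessary.

The tradeoff between throughput and delay has been studied for specific protocols with one or two buffered relays \cite{WFL,ZSP}. Pairing of fading states also underlies ergodic interference neutralization \cite{JWG} and ergodic interference alignment, whose delay is examined in \cite{KWG}. Kanoria \cite{Kan} studies how matching cost scales with inventory in a space of fixed dimension. In our problem the dimension grows with $N$, and the stored items are known only through their labels.

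The closest mathematical precedent comes from source coding. Saldi, Linder and Y\"uksel \cite{SLY} consider lossy compression of a source $Y$ when the reconstruction $X$ must have a prescribed i.i.d.\ law. With coding rate $R_0$ and common randomness rate $R_c$, the attainable distortions are those of Markov chains $X-U-Y$ with $I(U;Y)\le R_0$ and $I(U;X)\le R_0+R_c$. Their result builds on \cite{Cuff} and reappears in rate-distortion-perception theory \cite{Wag}. There the codebook is designed once and reused. In a relay network the role of the codebook falls to the changing contents of a buffer, under a controller that may adapt to the entire history of its actions. Does such a queueing system have a single-letter limit as well?

\section{Main Results}
\label{sec:results}

It does, and we reach it in two steps. The first step holds in the generality of \cite{JV}, with any finite fading alphabet, any spatial correlation and any forwarding scheme. As in \cite{JV}, the controller keeps no separate record of past fading. We add two constraints to the flow description of the throughput region, one for the number of queues and one for the backlog. Every controller obeys them (Lemma \ref{lem:outer}). Conversely, an algorithm with a hard buffer limit attains every rate that they allow, up to a small rate loss and a polynomial factor in the two resources (Theorem \ref{thm:finite}). This algorithm never discards a packet. Unlike the algorithm of \cite{JV}, it is designed from the fading law and the target rate.

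In the second step the gains are i.i.d.\ across relays, and the signal-to-noise ratios (SNRs) are continuous functions of their empirical distribution. Let $X$ be the first-hop gain of one relay and $Y$ its vector of second-hop gains. With $2^{N\alpha}$ queues, backlog $2^{N\beta}$ and vanishing error rate, the limiting throughput region is generated by the pairings
\[
X-U-Y,\qquad I(U;X)\le\alpha,\qquad I(U;Y)\le\min\{\alpha,\beta\}.
\]
This holds for any number of destinations (Theorem \ref{thm:van}). In particular, subexponentially many queues give no asymptotic gain over forwarding each packet immediately.

For amplify-and-forward with one destination and nonnegative gains, we prove more.
\begin{enumerate}
\item If no packet errors are allowed, the Markov chain is replaced by the \emph{worst} coupling of $X$ and $Y$ given $U$ (Theorem \ref{thm:zero}).
\item If both hops have the same law, full throughput requires $2^{NH(X)-o(N)}$ queues and as large a backlog. For equiprobable gains, the factor $|\cF|^N$ in \cite{JV} is thus optimal in the exponent (Corollary \ref{cor:full}).
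\item If the laws differ, far fewer queues may suffice, and queues can be traded against backlog at no cost in throughput (Example \ref{ex:trade}).
\end{enumerate}
We also find the limiting region, at vanishing error rate, when the controller remembers all past fading (Corollary \ref{cor:mem}).

The information constraints displayed above are those of \cite{SLY}. What is new here is that they are the exact limits of the queueing system, together with the finite-$N$ characterization and the zero-error formula. The proofs borrow random covering from \cite{Wyn,HV}, the product form of loss networks from \cite{Kel}, and sequential coupling from Marton \cite{Mar}. Related transport formulas describe isoperimetric exponents in product spaces \cite{Yu}.

\section{System Model}
\label{sec:model}

A source has independent data for $K$ destinations and reaches them through $N$ relays. There are no direct links, and at most one hop is active in each block. In block $t$ the first-hop state is $\bX[t]\in\cF^N$ and the second-hop state is $\bY[t]\in\cF^{NK}$, where $\cF$ is finite. The pairs $(\bX[t],\bY[t])$ are i.i.d.\ over blocks with an arbitrary law $\pi$. Its marginals are $P$ and $Q$, with supports $\cX$ and $\cY$.

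Each encoding scheme $m\in\cM$ has a rate-vector $\br_m\in[0,R]^K$. A packet crosses each hop once. If it is encoded with $m$ and crosses the hops in states $\bx$ and $\by$, it is decoded when $(m,\bx,\by)$ lies in a given set $\cI$. Otherwise it is lost, and we count an \emph{error}. The forwarding scheme enters only through $\cI$. All relays forward the same packet, so their queues have equal lengths, and we count the queues and packets of a single relay.

The source has one data queue per destination. Arrivals are i.i.d.\ with mean $\blam$ and finite variance, and are independent of the fading. Data is measured so that a packet with scheme $m$ carries $r_m^k$ units for destination $k$, padded with dummy bits if necessary. All queues start empty.

An \emph{architecture} is a list of first-in-first-out virtual queues, each with a fixed encoding scheme. In every block the controller idles, or \emph{admits} a packet from the source to some queue, or \emph{serves} some nonempty queue over the second hop. Its action has the form
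\begin{equation}
A[t]=f_t\bigl(\Omega,A[0],\ldots,A[t-1],\bX[t],\bY[t]\bigr),
\label{eq:ctrl}
\end{equation}
where $\Omega$ consists of the arrivals and a random seed and is independent of the fading. This class contains every rule based on queue-lengths and the current fading, including that of \cite{JV}. It also allows the assignment of states to queues to change with time and with past actions.

\begin{defn}
The region $\T_\epsilon(q,B)$ consists of all $\blam$ for which some architecture with at most $q$ queues and some controller (\ref{eq:ctrl}) achieve the following, for every arrival process as above with mean $\blam$. The mean source backlog is finite, the mean relay backlog is at most $B$ packets, and the mean number of errors per block is at most $\epsilon$. Each mean is the upper limit of time-averaged expectations.
\end{defn}

\subsection{Notation}
Inequalities between vectors or measures hold entry by entry, as does the positive part $(\cdot)^+$. Logarithms are to base $2$, except for $\ln$. We write $D(\cdot\|\cdot)$ for relative entropy and $h$ for binary entropy. For laws $P'$ on $\cX$ and $Q'$ on $\cY$, we set $\|P'/P\|=\max_\bx P'(\bx)/P(\bx)$ and define $\|Q'/Q\|$ likewise. The \emph{type} of a sequence is its empirical distribution. Distances between types are in the $\ell_1$ norm.

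\section{Achievable Rates with Limited Queues}
\label{sec:rates}

The throughput region in \cite[Lemma 1]{JV} assigns a flow to each scheme and each pair of states. A controller with few queues cannot single out a pair of states, so we assign flow to pairs of \emph{distributions}.

\begin{defn}
A \emph{flow} is a finite family $(\phi_w,m_w,P_w,Q_w)$ of positive weights, encoding schemes, laws on $\cX$ and laws on $\cY$, such that for some $\theta:\cX\times\cY\to[0,1]$ and all $\bx,\by$,
\begin{equation}
\begin{split}
\sum_w\phi_wP_w(\bx)&\le\sum_{\by'}\pi(\bx,\by')\theta(\bx,\by'),\\
\sum_w\phi_wQ_w(\by)&\le\sum_{\bx'}\pi(\bx',\by)\bigl(1-\theta(\bx',\by)\bigr).
\end{split}
\label{eq:flow}
\end{equation}
Write $\br_w$ for the rate-vector of $m_w$, and $e_w$ for the probability that $(m_w,\bx,\by)\notin\cI$ under $P_w\times Q_w$. The region $\cL_\epsilon(q,B)$ consists of all $\blam\ge0$ for which some flow satisfies
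\begin{gather}
\sum_w\phi_w\br_w\ge\blam,\qquad \sum_w\phi_we_w\le\epsilon,\label{eq:rate}\\
\sum_w\phi_w\|P_w/P\|\le q,\qquad \sum_w\phi_w\|Q_w/Q\|\le B.\label{eq:cost}
\end{gather}
\end{defn}

Here $\theta$ is the fraction of time given to the first hop in each state. Summing (\ref{eq:flow}) gives $\sum_w\phi_w\le1/2$. Flows can be mixed, so $\cL_\epsilon(q,B)$ is convex. We call the two sums in (\ref{eq:cost}) the \emph{costs} of the flow. They have the form of exponentiated maximal leakages \cite{IWK} from the two fading states to the index $w$.

\begin{lemma}
\label{lem:outer}
For every $\epsilon\ge0$, we have $\T_\epsilon(q,B)\subseteq\cL_\epsilon(q,\min\{q,B\})$.
\end{lemma}

\begin{IEEEproof}
Fix an architecture and a controller that support $\blam$. Given $\Omega$ and the actions, let $E_t$ be the set of states in which the controller would have taken the action that it did take in block $t$:
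\[
E_t=\{(\bx,\by):f_t(\Omega,A[0],\ldots,A[t-1],\bx,\by)=A[t]\}.
\]
For fixed $\Omega$, a given sequence of actions up to block $t$ occurs exactly when the fading lies in the product set $E_0\times\cdots\times E_t$. Conditionally on $\Omega$ and these actions, the states of different blocks are therefore independent, and that of block $s\le t$ has law $\pi(\cdot\,|E_s)$. Call its marginals $P_s^*$ and $Q_s^*$. Then
\[
\|P_s^*/P\|\le1/\pi(E_s),\qquad \|Q_s^*/Q\|\le1/\pi(E_s).
\]
Given $\Omega$ and the earlier actions, $\pi(E_s)$ is also the probability of the action taken. Each possible action thus contributes at most one to the expectation of either ratio. There are at most $q$ admitting actions, and one serving action for each nonempty queue. Hence
\begin{equation}
\begin{split}
\E\bigl[\bone_{\{\text{admit in }s\}}\|P_s^*/P\|\bigr]&\le q,\\
\E\bigl[\bone_{\{\text{serve in }t\}}\|Q_t^*/Q\|\bigr]&\le\min\{q,\E[\text{relay backlog in }t]\}.
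\end{split}
\label{eq:count}
\end{equation}

The actions determine which packet is served in block $t$ and the block $s<t$ in which it was admitted. Mark this packet with $(m,P_s^*,Q_t^*)$, where $m$ is its scheme. By the conditional independence above, its two states have conditional law $P_s^*\times Q_t^*$. The marks lie in a compact space, since the architecture uses finitely many schemes. Let $\phi^{(n)}$ be $1/n$ times the expected counting measure of the marks of packets served before block $n$. Let
\[
\theta^{(n)}(\bx,\by)=\frac1n\sum_{t<n}\Pr\{\text{admit in }t\mid\bX[t]=\bx,\bY[t]=\by\}.
\]

Every served packet was admitted earlier, and
\[
\E[\bone_{\{\text{admit in }s\}}P_s^*(\bx)]=\Pr\{\text{admit in }s,\ \bX[s]=\bx\}.
\]
A similar identity holds for service. So $\phi^{(n)}$ and $\theta^{(n)}$ satisfy (\ref{eq:flow}), with integrals in place of sums. The costs of $\phi^{(n)}$ are bounded by the time averages of (\ref{eq:count}), and its error is the expected number of errors per block. Its rate for destination $k$ is at least
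\[
\lambda_k-\tfrac1n\E[\text{source backlog in }n]-\tfrac Rn\E[\text{relay backlog in }n].
\]
The time averages of the two backlogs are bounded, so both expectations are bounded along some subsequence of $n$. Pass to a further subsequence along which $\theta^{(n)}$ converges and $\phi^{(n)}$ converges weakly. The conditions (\ref{eq:flow})--(\ref{eq:cost}) involve finitely many continuous functions of the mark. They therefore hold for the limit, with costs at most $q$ and $\min\{q,B\}$. By Carath\'eodory's theorem, some finitely supported measure has the same integrals of these functions. It is the required flow.
\end{IEEEproof}

\section{Queue-Architecture \& Network Algorithm}
\label{sec:alg}

A flow may have far more than $q$ indices, and it does not say how to keep the backlog small. We deal with the first difficulty by sampling and with the second by admission control.

Fix an integer $q\ge1$, a number $0<B\le q$, and a flow that places $\blam$ in $\cL_\epsilon(q,B)$. For $0<\delta\le1/12$, set
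\[
L=|\cX|+|\cY|+K,\qquad \Gamma=\left\lceil16\,\delta^{-4}\ln(4L/\delta)\right\rceil,\qquad M=\Gamma q,\qquad S=\Gamma B.
\]
The factor $\Gamma$ is polynomial in $N$, $K$, $\log|\cF|$ and $1/\delta$. Put $\theta'=\delta+(1-2\delta)\theta$ and
\[
\mu(\bx)=\sum_\by\pi(\bx,\by)\theta'(\bx,\by),\qquad \nu(\by)=\sum_\bx\pi(\bx,\by)\bigl(1-\theta'(\bx,\by)\bigr).
\]
From (\ref{eq:flow}) we get
\begin{equation}
\mu\ge\delta P+(1-2\delta)\sum_w\phi_wP_w,\qquad \nu\ge\delta Q+(1-2\delta)\sum_w\phi_wQ_w.
\label{eq:munu}
\end{equation}

We use the following form of Chernoff's bound. Let $Z$ be a sum of independent variables in $[0,\Lambda]$, or a linear combination of independent Poisson variables with coefficients in $[0,\Lambda]$. If $\E Z\le z$ and $0<u\le1$, then
\begin{equation}
\Pr\{Z>(1+u)z\}\le e^{-u^2z/(3\Lambda)}.
\label{eq:chern}
\end{equation}

\begin{lemma}
\label{lem:sample}
There is a list of at most $M$ indices $j$ of the flow, possibly with repetitions, such that $Q_j\le B\delta^{-2}\nu$ for each $j$ and
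\begin{gather}
\frac{1-2\delta}{M}\sum_jP_j\le(1+\delta)\mu,\qquad \frac{1-2\delta}{M}\sum_jQ_j\le(1+\delta)\nu,\label{eq:s1}\\
\frac1M\sum_j\br_j\ge\blam-3\delta R\bone,\qquad \frac1M\sum_je_j\le(1+\delta)\epsilon.\label{eq:s2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Delete the indices with $\|P_w/P\|>q/\delta$ or $\|Q_w/Q\|>B/\delta$. By (\ref{eq:cost}), their total weight is at most $2\delta$. By (\ref{eq:munu}), the remaining indices satisfy $P_w\le q\delta^{-2}\mu$ and $Q_w\le B\delta^{-2}\nu$. Make $M$ independent draws, each of which gives a remaining index $w$ with probability $\phi_w$ and otherwise gives nothing.

Divide one entry of (\ref{eq:s1}) by $\mu(\bx)$ or $\nu(\by)$. The left side then has mean at most one. Its terms are at most $1/(\Gamma\delta^2)$, because $B\le q$. By (\ref{eq:chern}), this entry fails with probability at most $e^{-\delta^4\Gamma/3}\le\delta/(4L)$.

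The $k$-th rate in (\ref{eq:s2}) has mean at least $\lambda_k-2\delta R$. By Hoeffding's inequality, its bound fails with probability at most $e^{-2M\delta^2}\le\delta/(4L)$. The error bound never fails if $\epsilon=0$. Otherwise, by Markov's inequality, it fails with probability at most $1/(1+\delta)\le1-\delta/2$. These probabilities add up to at most $1-\delta/4$, so some outcome satisfies all the conditions.
\end{IEEEproof}

{\bf Sampled Queue-architecture:} The relays keep one virtual queue, with scheme $m_j$, for each entry $j$ of this list. For a vector $\bn$ of queue-lengths, define the \emph{load} on a second-hop state $\by$ by
\[
Z_\bn(\by)=\sum_jn_j\,\frac{Q_j(\by)}{\nu(\by)}.
\]
Call $\bn$ \emph{feasible} if $Z_\bn(\by)\le S$ for every $\by$. Feasibility prevents too many stored packets from waiting for the same states.

{\bf Load-limited Algorithm:} Let $\sigma=(1-2\delta)^2/M$. In a block with fading state $(\bx,\by)$ and queue-lengths $\bn$, the controller proceeds as follows.
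\begin{enumerate}
\item It gives the block to the first hop with probability $\theta'(\bx,\by)$, and otherwise to the second hop.
\item In a first-hop block, it proposes queue $j$ with probability $\sigma P_j(\bx)/\mu(\bx)$. It admits a packet to that queue if the resulting queue-lengths are feasible.
\item In a second-hop block, it serves queue $j$ with probability $n_jQ_j(\by)/(S\nu(\by))$.
\item In all remaining cases it idles.
\end{enumerate}
The probabilities in step 2 sum to at most $(1-2\delta)(1+\delta)\le1-\delta$, by (\ref{eq:s1}). Those in step 3 sum to at most one, by feasibility.

\begin{theorem}
\label{thm:finite}
Let $\epsilon\ge0$, $0<B\le q$ and $0<\delta\le1/12$. Then $\T_\epsilon(q,B)\subseteq\cL_\epsilon(q,B)$, and every $\blam\in\cL_\epsilon(q,B)$ satisfies
\[
(\blam-6\delta R\bone)^+\in\T_\epsilon(\Gamma q,\Gamma B).
\]
This rate is supported by the algorithm above, under which the relay backlog never exceeds $\Gamma B$.
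\end{theorem}

\subsection{Proof of Theorem \ref{thm:finite}}

The first inclusion is Lemma \ref{lem:outer}. For the second claim, consider the algorithm. Its state is always feasible, so
\[
\sum_jn_j=\sum_\by\nu(\by)Z_\bn(\by)\le S.
\]

Averaged over the fading, queue $j$ is proposed with probability $\sigma$ and served with probability $n_j/S$ in each block. The feasible set is finite and is closed under removal of packets. Thus $\bn$ is an irreducible Markov chain on this set. Detailed balance shows that its stationary law is proportional to
\[
\prod_j\frac{(\sigma S)^{n_j}}{n_j!}.
\]
This is the law of independent Poisson variables of mean $\sigma S$, conditioned on feasibility. The system is a loss network \cite{Kel} whose links are the second-hop states.

Let $G$ be the event that $Z_\bn(\by)\le(1-\delta/2)S$ for every $\by$. One packet adds at most $\Lambda=B\delta^{-2}\le\delta S/2$ to any load, so every proposal is accepted on $G$. Under the unconditioned Poisson law, (\ref{eq:s1}) gives $\E Z_\bn(\by)\le(1-\delta)S$. Apply (\ref{eq:chern}) with $z=(1-\delta)S$ and $u=\delta/2$, and take a union over $\by$:
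\[
\Pr(G^c)\le|\cY|\,e^{-\delta^4\Gamma(1-\delta)/12}\le L\,e^{-\delta^4\Gamma/16}\le\delta.
\]
Since $G$ implies feasibility, conditioning on feasibility can only increase its probability. Each queue therefore admits packets at a long-run rate between $(1-\delta)\sigma$ and $\sigma$.

Suppose that $\lambda_k>6\delta R$, as otherwise destination $k$ has no arrivals. By (\ref{eq:s2}) and $\lambda_k\le R/2$, source queue $k$ is offered service at a mean rate of at least
\[
(1-\delta)(1-2\delta)^2(\lambda_k-3\delta R)\ge(1-5\delta)(\lambda_k-3\delta R)>\lambda_k-6\delta R.
\]
This service is bounded and is driven by a finite irreducible chain that does not depend on the arrivals. Over a sufficiently long fixed window, the expected service thus exceeds the expected arrivals from every starting state. The squared queue-length has drift at most $C-C'\times(\text{queue-length})$ over such a window, for some constants $C,C'>0$. Summing over windows shows that the mean source backlog is finite \cite{GNT}.

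Finally, condition on the actions but not on the seed. Acceptance of a proposal depends only on the queue-lengths. The states of different blocks are then independent, the first-hop state of an admission to queue $j$ has law $P_j$, and the second-hop state of a service of queue $j$ has law $Q_j$. Each packet served from queue $j$ is thus in error with probability $e_j$. By (\ref{eq:s2}), the error rate is at most $\sigma\sum_je_j\le\epsilon$.
\hfill\IEEEQED

\section{Networks with Many Relays}
\label{sec:many}

We now let $N$ grow, with $K$ and $\cF$ fixed, under two assumptions.
\begin{itemize}
\item[(A1)] The first-hop gains $X_1,\ldots,X_N$ are i.i.d.\ with law $p_X$. The vectors $Y_1,\ldots,Y_N\in\cF^K$ of second-hop gains are i.i.d.\ with law $p_Y$. Neither law depends on $N$, and letters of probability zero are removed from the alphabets.
\item[(A2)] A packet with states $\bx$ and $\by$ reaches destination $k$ through a real Gaussian channel with SNR $\Phi_k(\tau_{\bx,\by})+o(1)$, uniformly in the states. Here $\tau_{\bx,\by}$ is the type of $(x_i,y_i)_{i\le N}$, and $\Phi=(\Phi_1,\ldots,\Phi_K)$ is continuous. An encoding scheme is a superposition code designed for an SNR vector $\bs$, with any rate-vector in the Gaussian broadcast capacity region $\cC(\bs)$. It is decoded exactly when the received SNR vector is at least $\bs$.
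\end{itemize}
The sets $\cC(\bs)$ are compact, convex and closed under decreasing rates, and they increase continuously with $\bs$. Since $\Phi$ is bounded, we may restrict $\bs$ to a bounded set and take $R$ independent of $N$.

\begin{exm}[Amplify-and-forward]
\label{ex:af}
Let the gains be real and the noises have unit variance. Give every transmitter power $1/N$, which cancels the array gain. Relay $i$ scales what it receives by $(N+x_i^2)^{-1/2}$, and it can do so before storing the packet. The SNR at destination $k$ is
\[
\frac{\frac1N\left(\sum_ix_iy_{ik}(N+x_i^2)^{-1/2}\right)^2}{1+\sum_iy_{ik}^2/(N+x_i^2)}.
\]
So (A2) holds with $\Phi_k(\tau)=(\E_\tau[XY^{(k)}])^2/(1+\E_\tau[(Y^{(k)})^2])$, where $Y^{(k)}$ is the $k$-th entry of $Y$.
\end{exm}

For $\alpha,\beta\ge0$, let $\T(\alpha,\beta)$ be the set of limits of sequences $\blam_N\in\T_{\epsilon_N}(q_N,B_N)$ with
\[
q_N\le2^{N\alpha+o(N)},\qquad B_N\le2^{N\beta+o(N)},\qquad \epsilon_N\to0.
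\]
Define $\T^0(\alpha,\beta)$ in the same way with $\epsilon_N=0$. Throughout, $\gamma=\min\{\alpha,\beta\}$.

An \emph{auxiliary} is a finite-valued variable $U$ with two channels $p_{X|U}$ and $p_{Y|U}$ whose outputs have laws $p_X$ and $p_Y$. It is \emph{admissible} if
\[
I(U;X)\le\alpha,\qquad I(U;Y)\le\gamma.
\]
Let $\tau_U$ be the law of $(X,Y)$ when they are conditionally independent given $U$.

\begin{theorem}
\label{thm:van}
Under (A1) and (A2),
\[
\T(\alpha,\beta)=\frac12\,\mathrm{conv}\bigcup_{U\text{ admissible}}\cC\bigl(\Phi(\tau_U)\bigr).
\]
\end{theorem}

For a function $c(x,y)$ and laws $a,b$ on the two alphabets, let $\uc(a,b)$ be the smallest value of $\E\,c(X,Y)$ over all couplings of $a$ and $b$. It is continuous in $(a,b)$.

\begin{theorem}
\label{thm:zero}
Assume (A1), (A2) and $K=1$. Suppose that $\Phi(\tau)=g(\E_\tau c)$ for every coupling $\tau$ of $p_X$ and $p_Y$, where $g$ is nondecreasing. Then the largest rate in $\T^0(\alpha,\beta)$ is
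\[
\tfrac14\log\bigl(1+g(c^*)\bigr),\qquad\text{where}\quad c^*=\max_{U\text{ admissible}}\ \sum_up_U(u)\,\uc\bigl(p_{X|U=u},\,p_{Y|U=u}\bigr).
\]
\end{theorem}

The hypothesis on $\Phi$ holds in Example \ref{ex:af} when the gains are nonnegative, with $c(x,y)=xy$.

It is convenient to identify an auxiliary with the law $\eta$ of the random pair $(a,b)=(p_{X|U},p_{Y|U})$. Admissibility then reads
\begin{equation}
\E_\eta a=p_X,\quad \E_\eta b=p_Y,\quad \E_\eta D(a\|p_X)\le\alpha,\quad \E_\eta D(b\|p_Y)\le\gamma.
\label{eq:adm}
\end{equation}
The probability measures that satisfy (\ref{eq:adm}) form a weakly compact set. By Carath\'eodory's theorem, each can be replaced by a finitely supported one without changing these expectations, $\E_\eta[a\times b]$ or $\E_\eta\uc(a,b)$. Hence the region in Theorem \ref{thm:van} is compact, and the maximum in Theorem \ref{thm:zero} is attained.

Both converses rest on the next lemma, which extracts an auxiliary from a single pair of fading vectors.

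\begin{lemma}
\label{lem:letter}
Along a sequence $N\to\infty$, let $P'$ and $Q'$ be laws on $\cX$ and $\cY$ with
\[
\|P'/P\|\le2^{N\alpha+o(N)},\qquad \|Q'/Q\|\le2^{N\gamma+o(N)},
\]
under which the types converge in probability to $p_X$ and $p_Y$. For each $(a,b)$, fix a coupling $\kappa(a,b)$ of $a$ and $b$. For $i=1,\ldots,N$ in turn, draw $(X_i,Y_i)$ from $\kappa(a_i,b_i)$, where
\[
a_i=P'(X_i=\cdot\mid X_1,\ldots,X_{i-1}),\qquad b_i=Q'(Y_i=\cdot\mid Y_1,\ldots,Y_{i-1}).
\]
Then $\bX\sim P'$ and $\bY\sim Q'$. Moreover, any sequence of events of probability at least $1/2$ contains, along a subsequence, outcomes $(\bx,\by)$ of positive probability such that
\begin{enumerate}
\item the empirical law of $(a_i,b_i)_{i\le N}$ converges to some $\eta$ that satisfies (\ref{eq:adm}), and
\item $\tau_{\bx,\by}-\frac1N\sum_i\kappa(a_i,b_i)\to0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Given the joint past, $X_i$ has law $a_i$, which depends only on the past of $\bX$. Hence $\bX\sim P'$, and likewise $\bY\sim Q'$. The variables
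\[
\bone_{\{(X_i,Y_i)=(x,y)\}}-\kappa(a_i,b_i)(x,y),\qquad \log\frac{a_i(X_i)}{p_X(X_i)}-D(a_i\|p_X),
\]
and the counterpart of the latter for $\bY$, are martingale differences. Their second moments are bounded by a constant that depends only on $p_X$ and $p_Y$. Their averages over $i$ therefore tend to zero in probability.

We can thus choose outcomes in the given events for which all these averages tend to zero and the two marginal types tend to $p_X$ and $p_Y$. This gives the second claim. Taking marginals in it gives $\frac1N\sum_ia_i\to p_X$ and $\frac1N\sum_ib_i\to p_Y$. Also,
\[
\frac1N\sum_iD(a_i\|p_X)=\frac1N\log\frac{P'(\bx)}{P(\bx)}+o(1)\le\alpha+o(1),
\]
and similarly $\frac1N\sum_iD(b_i\|p_Y)\le\gamma+o(1)$. Any weak limit of the empirical laws therefore satisfies (\ref{eq:adm}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:van}}

\emph{Converse.} Let $\blam_N\to\blam$ be as in the definition of $\T(\alpha,\beta)$, and take the flows given by Lemma \ref{lem:outer}. Call an index $w$ \emph{regular} if
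\[
\|P_w/P\|\le Nq_N,\qquad \|Q_w/Q\|\le N\min\{q_N,B_N\},\qquad e_w\le1/2,
\]
and if, under $P_w$ and $Q_w$, the expected distances of the types from $p_X$ and $p_Y$ are at most $N^{-1/4}$. Under $P$ and $Q$ these expected distances are $O(N^{-1/2})$. By (\ref{eq:flow}), we have $\sum_w\phi_wP_w\le P$ and $\sum_w\phi_wQ_w\le Q$. Markov's inequality then shows that the irregular indices have total weight at most $2/N+2\epsilon_N+O(N^{-1/4})$, which tends to zero.

Take any sequence of regular indices, with $N\to\infty$, whose design SNRs converge to some $\bs$. Apply Lemma \ref{lem:letter} to $P_w$ and $Q_w$ with $\kappa(a,b)=a\times b$. The pair $(\bX,\bY)$ then has law $P_w\times Q_w$, so decoding succeeds with probability at least $1/2$. The lemma gives decodable pairs whose joint types converge to $\E_\eta[a\times b]$. This limit equals $\tau_U$ for an admissible $U$. By (A2), $\bs\le\Phi(\tau_U)$.

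By compactness and the continuity of $\cC$, the rate-vectors of all regular indices are therefore within $o(1)$ of $\bigcup_U\cC(\Phi(\tau_U))$. Since $\blam_N\le\sum_w\phi_w\br_w$ and $\sum_w\phi_w\le1/2$, the limit $\blam$ lies in the stated region. The argument applies equally along any subsequence of $N$.

\emph{Achievability.} Fix an admissible $U$ and $\br\in\cC(\Phi(\tau_U))$. We index a flow by the sequences $\bu$ of length $N$ whose type is within $N^{-1/3}$ of $p_U$. Let $P_\bu$ be $\prod_ip_{X|U}(\cdot|u_i)$, conditioned on the joint type of $(\bu,\bx)$ being within $2N^{-1/3}$ of $p_{UX}$. Define $Q_\bu$ in the same way. By Chebyshev's inequality, all these conditioning events have probability at least $1-\zeta_N$, for some $\zeta_N\to0$. The weights
\[
\phi_\bu=\tfrac12(1-\zeta_N)\prod_ip_U(u_i)
\]
then satisfy (\ref{eq:flow}) with $\theta=1/2$, and their sum tends to $1/2$. On the support of $P_\bu$,
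\[
\frac1N\log\frac{P_\bu(\bx)}{P(\bx)}=\frac1N\sum_i\log\frac{p_{X|U}(x_i|u_i)}{p_X(x_i)}+o(1)=I(U;X)+o(1),
\]
and similarly for $Q_\bu$. The costs are thus at most $2^{N\alpha+o(N)}$ and $2^{N\gamma+o(N)}$.

Under $P_\bu\times Q_\bu$, the joint type of $(\bx,\by)$ converges in probability to $\tau_U$, uniformly in $\bu$. Give every index the same scheme, with design SNR $(\Phi(\tau_U)-\zeta_N'\bone)^+$ and a rate-vector that tends to $\br$. If $\zeta_N'\to0$ slowly enough, the error of this flow tends to zero, and its rate tends to $\br/2$.

A mixture of at most $K+1$ such flows approaches any given point of the stated region. Since $\gamma\le\alpha$, we may choose the bounds on its costs so that $B\le q$. Apply Theorem \ref{thm:finite} with $\delta=1/N$. Then $\Gamma=O(N^5)$, which does not affect the exponents.
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:zero}}

\emph{Converse.} The flow from Lemma \ref{lem:outer} now has $e_w=0$ for every $w$. So \emph{every} pair in $\mathrm{supp}\,P_w\times\mathrm{supp}\,Q_w$ is decodable, and we are free to couple the two states adversarially.

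Take regular indices whose design SNRs converge to $s$. Apply Lemma \ref{lem:letter}, with $\kappa(a,b)$ a coupling that attains $\uc(a,b)$. Since $\bX\sim P_w$ and $\bY\sim Q_w$, the resulting outcomes lie in the product of the supports and are decodable. Along a further subsequence, their joint types converge to a coupling $\tau$ of $p_X$ and $p_Y$ with
\[
\E_\tau c=\lim\frac1N\sum_i\uc(a_i,b_i)=\E_\eta\uc(a,b)\le c^*.
\]
Hence $s\le\Phi(\tau)\le g(c^*)$. Every regular index thus has rate at most $\frac12\log(1+g(c^*))+o(1)$. The total weight is at most $1/2$, and the weight of the irregular indices vanishes. This proves the bound.

\emph{Achievability.} Use the flow from the previous proof, with an auxiliary that attains $c^*$. Take any sequence of triples $(\bu,\bx,\by)$ with $\bx\in\mathrm{supp}\,P_\bu$ and $\by\in\mathrm{supp}\,Q_\bu$. Every limit of their joint types has marginals $p_{UX}$ and $p_{UY}$. Given $U=u$, such a limit couples $p_{X|U=u}$ with $p_{Y|U=u}$, so it satisfies $\E\,c\ge c^*$. The smallest SNR over all these triples is therefore at least $g(c^*)-o(1)$. With this smallest value as the design SNR, the flow has no errors. Theorem \ref{thm:finite}, with $\epsilon=0$ and $\delta=1/N$, completes the proof.
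\hfill\IEEEQED

\subsection{Consequences}

If $\gamma=0$, then $Y$ is independent of $U$, and Theorem \ref{thm:van} gives the region $\frac12\cC(\Phi(p_X\times p_Y))$. Forwarding each packet in the next block already achieves this. Any asymptotic gain thus needs exponentially many queues and an exponential backlog. This remains true without the restriction (\ref{eq:ctrl}) on the controller.

\begin{cor}
\label{cor:mem}
Assume (A1) and (A2), and let the controller also use all past fading states. The limiting region at vanishing error rate is then $\frac12\mathrm{conv}\bigcup_\tau\cC(\Phi(\tau))$, where $\tau$ ranges over the couplings of $p_X$ and $p_Y$ with $I(X;Y)\le\gamma$.
\end{cor}

\begin{IEEEproof}
In the proof of Lemma \ref{lem:outer}, condition also on the states before block $t$, on which $E_t$ may now depend. Replace $P_s^*$ by the point mass at $\bX[s]$. The bound on the second cost is unchanged, and the first cost is at most $\E[1/P(\bX[s])]=|\cX|$. The converse of Theorem \ref{thm:van} then applies, with $\log|\cF|$ as the bound on $I(U;X)$. Data processing gives $I(X;Y)\le I(U;Y)\le\gamma$.

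For achievability, take $U=X$ and apply Theorem \ref{thm:finite} with as many queues as it needs. At most $2^{N\gamma+o(N)}$ packets are ever present, and they use at most $K+1$ schemes. The controller can therefore store each packet in a queue of its own, and remember which queue the algorithm had assigned to it.
\end{IEEEproof}

The couplings in this corollary are those of information-constrained optimal transport \cite{BWO}. We now return to controllers of the form (\ref{eq:ctrl}), and specialize to Example \ref{ex:af} with one destination and nonnegative gains. Let $\tau^*$ be the coupling that matches the quantiles of $p_X$ and $p_Y$. It is the unique maximizer of $\E[XY]$, since any other coupling charges two oppositely ordered pairs and can be improved by exchanging them. The \emph{full throughput}, which no choice of $\alpha$ and $\beta$ exceeds, is $\lambda^*=\frac14\log(1+\Phi(\tau^*))$.

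\begin{cor}
\label{cor:full}
For amplify-and-forward with one destination and nonnegative gains, under (A1), the following are equivalent.
\begin{enumerate}
\item $\lambda^*\in\T(\alpha,\beta)$.
\item $\lambda^*\in\T^0(\alpha,\beta)$.
\item There is an admissible $U$ with $\tau_U=\tau^*$, each of whose values determines $X$ or determines $Y$.
\end{enumerate}
If $p_X=p_Y$, they hold if and only if $\min\{\alpha,\beta\}\ge H(X)$.
\end{cor}

\begin{IEEEproof}
By Theorem \ref{thm:van}, the first statement gives an admissible $U$ with $\tau_U=\tau^*$. Given $U=u$, the support of $(X,Y)$ is a product set inside the support of $\tau^*$. That support contains no two oppositely ordered pairs, so one factor is a single point. This is the third statement.

Under the third statement, the two conditional laws have only one coupling for each $u$. So $c^*=\E_{\tau^*}[XY]$, and Theorem \ref{thm:zero} gives the second statement. The second implies the first by definition.

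If $p_X=p_Y$, then $X=Y$ under $\tau^*$. The third statement then forces $I(U;X)=I(U;Y)=H(X)$, and $U=X$ attains these values.
\end{IEEEproof}

When the gains on both hops are uniform on $\cF$, full throughput therefore needs $|\cF|^{N-o(N)}$ queues, which matches \cite{JV}. Unequal hops behave differently.

\begin{exm}
\label{ex:trade}
Let $\cF=\{0,1\}$, $p_X(1)=2/3$ and $p_Y(1)=1/3$. Then $\tau^*$ is uniform on $(0,0)$, $(1,0)$ and $(1,1)$. Each value of $U$ in Corollary \ref{cor:full} implies $X=1$ or implies $Y=0$. Merging the values into two such classes preserves the Markov chain and does not increase either mutual information. If a fraction $\xi$ of the mass at $(1,0)$ goes to the first class, then
\[
I(U;X)=h(\tfrac13)-v(1-\xi),\qquad I(U;Y)=h(\tfrac13)-v(\xi),
\]
where $v(\xi)=\frac{1+\xi}{3}\,h\bigl(\frac1{1+\xi}\bigr)$ is increasing. The smallest queue exponent for full throughput is attained at $\xi=1/2$. It equals $H(X)/2\approx0.459$ and requires the same backlog exponent. The smallest backlog exponent, about $0.252$, is attained at $\xi=1$ and requires queue exponent $H(X)\approx0.918$.
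\end{exm}

For symmetric on-off fading, the whole tradeoff has a closed form. Let $\psi(z)=1-h((1+z)/2)$, and define $\rho(\alpha)\in[0,1]$ by $\psi(\rho(\alpha))=\min\{\alpha,1\}$.

\begin{cor}
\label{cor:onoff}
Consider amplify-and-forward with one destination, under (A1), with $p_X$ and $p_Y$ uniform on $\{0,1\}$. The largest throughput is $\frac14\log(1+F^2/24)$, where
\[
F=\begin{cases}1+\rho(\alpha)\rho(\gamma)&\text{at vanishing error rate},\\ \rho(\alpha)+\rho(\gamma)&\text{at zero error rate}.\end{cases}
\]
\end{cor}

\begin{IEEEproof}
Here $\Phi=\frac23(\E[XY])^2$. Put $V=2\E[X|U]-1$ and $W=2\E[Y|U]-1$. Both have mean zero, $I(U;X)=\E\psi(V)$ and $I(U;Y)=\E\psi(W)$. The series
\[
\psi(z)\ln2=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}
\]
shows that $\psi$ is convex and increasing in $z^2$. Hence $\E V^2\le\rho(\alpha)^2$ and $\E W^2\le\rho(\gamma)^2$. Under conditional independence,
\[
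4\E[XY]=1+\E[VW]\le1+\rho(\alpha)\rho(\gamma).
\]
Under the worst coupling,
\[
4\E[XY]=2\E(V+W)^+=\E|V+W|\le\rho(\alpha)+\rho(\gamma).
\]
Both bounds are attained by $(V,W)=\pm(\rho(\alpha),\rho(\gamma))$ with a fair sign. Now apply Theorems \ref{thm:van} and \ref{thm:zero}.
\end{IEEEproof}

Immediate forwarding gives $F=1$ at vanishing error rate. To match it with no errors, an architecture needs $\rho(\alpha)\ge1/2$, that is, a queue exponent of at least $1-h(1/4)\approx0.189$. In this network, tolerating rare packet errors saves an exponential factor in the number of queues.

\section{Conclusion}
\label{sec:concl}

The number of virtual queues limits how well a controller of the form (\ref{eq:ctrl}) knows its stored packets, and the number of nonempty queues limits how well it can match them to the second hop. These two limits describe the throughput region of a two-hop cooperative network with finite fading states, up to a small rate loss and polynomial factors in the resources. Under (A1) and (A2) they give an exact single-letter region, and they show that an exponential number of queues is needed for any asymptotic gain from pairing.

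Three questions are left open. Our algorithm uses the fading law and the target rate, and we have not shown that the same bounds can be met without them. The single-letter zero-error formula is proved only for one destination. Finally, we have not determined the tradeoff when the error rate must decay with a prescribed exponent.

\end{document}
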